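\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\logit}{logit}

\title{The Sharp Asymptotic Power Loss of Differentially Private\\
Tests of One Restriction in Gaussian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
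Alabi and Vadhan showed that a differentially private $F$-statistic has the same
limiting power as the classical one. We determine how quickly the power of
\emph{any} private test can approach that of the $F$-test, including the leading
constant. We consider one linear restriction in a Gaussian linear model with a
fixed number of regressors, under $\rho$-zCDP with $n^{-\gamma}\le\rho\le O(1)$
for some $\gamma<1$. On designs that satisfy a mild conditioning and leverage
requirement, the least possible loss of two-sided power against local
alternatives is asymptotically the loss from discarding
\[
m_n=8\,V(\rho)\,n\,\max_j\,w_{(j)}^2\log(\rho j)
\]
observations. Here $w_{(1)}^2\ge w_{(2)}^2\ge\cdots$ are the partial leverages
of the restriction, and $V(\rho)\le 1/(2\rho)$ is an explicit constant. For
testing a slope, $m_n$ has order $\log(n\rho)/\rho$, $\log^2(n\rho)/\rho$ and
$\log^3(n\rho)/\rho$ when the independent variable is uniform, normal and
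exponential, respectively. The lower bound holds even if the design and all
nuisance parameters are public. It is attained by a single test that knows none
of them and, for large $n$, has level $\alpha$ on every design. We do not claim
that this test is computationally efficient.
\end{abstract}

\tableofcontents

\section{Introduction}

When a null hypothesis places one linear restriction on the coefficients of a
Gaussian linear model, the $F$-test is uniformly most powerful unbiased. It is
therefore the benchmark for tests that must satisfy differential
privacy~\cite{DMNS06}.

Alabi and Vadhan~\cite{AV22} studied two hypotheses of this kind under
zero-concentrated differential privacy ($\rho$-zCDP). The first is that a slope
is zero (\emph{testing a linear relationship}). The second is that two known
groups share a slope (\emph{testing for mixtures}). They clip the sufficient
statistics using a bound $\Gamma$ and add Gaussian noise. For the first problem,
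their Theorem~5.1 shows that the resulting statistic has the same limiting power
as the $F$-statistic. Its main conditions are that $\Gamma$ exceeds all the data
with high probability and that $\Gamma^4/(\rho n)\to0$.

This limit cannot be improved, so the remaining question is the rate. The
classical way to compare two tests with the same limiting power is the
\emph{deficiency} of Hodges and Lehmann~\cite{HL70}, the number of observations
that the weaker test wastes. For example, not knowing the error variance wastes
a bounded number. One might hope that privacy also wastes a bounded number when
$\rho$ is fixed, and that a growing clipping bound is needed only for one
particular algorithm.

We show that this hope is false, and we find the optimal deficiency up to a
factor $1+o(1)$. It tends to infinity, at a rate set by the tail of the
independent variable. In contrast, the power of the $F$-test depends on the
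design only through its second moments.

\subsection{Our Contributions}

Let $w\in\R^n$ be the unit vector for which $\langle w,Y\rangle$ is the
numerator of the $t$-statistic, and define $m_n$ as in the abstract. The number
of regressors, the level $\alpha$ and the noncentrality parameter are fixed. In
this summary we assume that $n^{-\gamma}\le\rho\le O(1)$ and that the designs
are \emph{regular} (Definition~\ref{def:regular}). Regularity asks that the rows
and the inverse of the normalized Gram matrix have subpolynomial size, and that
the largest partial leverage is not too isolated.

\begin{enumerate}
\item \textbf{A Lower Bound for All Tests} (Theorem~\ref{thm:lower}). Every
$\rho$-zCDP test of level $\alpha$ wastes at least $(1-o(1))m_n$ observations,
when power is averaged over the two signs of the alternative. For unbiased tests
this holds at each sign. Only the responses need to be protected.

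\item \textbf{A Matching Test} (Theorem~\ref{thm:upper}). One test wastes
$(1+o(1))m_n$ observations on every regular design sequence. It protects entire
rows and takes no clipping bound or parameter range as input. For large $n$, its
significance is at most $\alpha$ on every design, regular or not. So at this
order it costs nothing extra to hide the design or to handle unknown nuisance
parameters.

\item \textbf{Explicit Costs} (Corollaries~\ref{cor:linear}
and~\ref{cor:mixture}). The experiments in~\cite{AV22} draw the independent
variable from three families. For testing a linear relationship, these give
three different orders of growth:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
Independent variable & Uniform & Normal & Exponential\\\hline
Optimal deficiency & $24\,V(\rho)\log(n\rho)$ & $4\,V(\rho)\log^2(n\rho)$ &
$\frac{32}{27}V(\rho)\log^3(n\rho)$\\\hline
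\end{tabular}
\end{center}
For testing mixtures, a split with fractions $\vartheta\le1/2$ and $1-\vartheta$
costs $(1-\vartheta)/\vartheta$ times as much as an even split. As $\rho\to0$,
the product $\rho V(\rho)$ tends to an explicit integral, numerically about
$0.33$. The corresponding figure for Gaussian noise is $1/2$.
\end{enumerate}

To compare with~\cite{AV22}, fix $\rho$ and take standard normal covariates and
errors. Their Algorithm~2 adds noise of variance $10\Gamma^4/(\rho n^2)$ to the
average of the products $x_iy_i$, and their theorem needs
$\Gamma^2\ge(2-o(1))\log n$. At the smallest such $\Gamma$, this noise inflates
the sampling variance as much as discarding about $40\log^2 n/\rho$ observations
would. Our results say that $\log^2n$ is the best possible order here, and that
the best constant is $4V(\rho)\le2/\rho$.

\subsection{Overview of Techniques}

Let $\eps_i$ be the standardized errors. Observation $i$ contributes $w_i\eps_i$
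to the test statistic. Let $b$ be the level that roughly $1/\rho$ of these
contributions exceed.

For the lower bound, we plant one contribution slightly smaller than $b$ at a
random position. Whatever its sign, this changes the law of the sample by only
$o(\sqrt\rho)$ in total variation. Hence a statistic value $t$ can be coupled to
a value close to $t+2b$ by changing one response. Privacy then limits how
quickly the rejection probability, conditional on the statistic, can climb from
$0$ to $1$. The Neyman--Pearson argument converts a slow climb into lost power,
and optimizing the climb gives $V(\rho)$.

For the upper bound, we clip the estimated contributions to the $t$-statistic at
$b$. The correction depends only on the direction of the residual vector, so it
is symmetric and independent of the $t$-statistic. This lets us compute
rejection probabilities to the required accuracy. The corrected statistic has
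sensitivity $(2+o(1))b$ on a set of well-behaved datasets, and we extend it to
all datasets. A small penalty on atypical designs keeps the test valid on them.

\subsection{Other Related Work}

\paragraph{Differentially Private Linear Regression}
Private tests for regression coefficients appear in~\cite{She17,BRMC19,AV22}.
Avella-Medina~\cite{AM21} builds private tests from bounded-influence
estimators. Recently, Brown, Linder, Majid, and Singhal~\cite{BLMS26} gave
sample complexity bounds for inference on one coefficient, and Hung~\cite{Hun26}
found minimax rates for detecting a regression signal up to logarithmic factors.
Bounds that lose a constant factor in the sample size cannot resolve a
deficiency of order $o(n)$.

\paragraph{General Differentially Private Hypothesis Testing}
Canonne et al.~\cite{CKMSU19} characterize the private sample complexity of
simple hypotheses up to constants. First-order efficiency was obtained by
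Smith~\cite{Smi11} for estimators, and by Chen, Pasupathy, and
Awan~\cite{CPA26} for simple and monotone likelihood ratio tests. Exactly
optimal private tests are known for binary data~\cite{AS18,AwV23}, where the
sensitivity is fixed in advance. We know of no published deficiency lower bound
for private tests in the linear model.

\paragraph{Sources of the Techniques}
Couplings are a standard route to private lower bounds~\cite{ASZ18,CKMSU19}. Our
planting step is the second-moment calculation used for sparse
mixtures~\cite{Ing97}. Measuring power loss near the critical value is
classical~\cite{BCZ81}. Our noise obeys the recursion that defines the canonical
noise distributions of Awan and Vadhan~\cite{AwV23}, and minimizing its variance
parallels the staircase mechanism~\cite{GV16}. Our statistic is a one-step
Huber-type correction~\cite{Bic75}. Lipschitz extensions~\cite{McS34} have been
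used for private testing in~\cite{CKMUZ20,Nar22,Hun26}.

\section{Preliminaries and Notation}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution
function. Logarithms are natural. Throughout, $k=\rho^{-1/2}$.

\subsection{Differential Privacy}

A dataset $D=(X,Y)$ has $n$ rows $(x_i,y_i)\in\R^p\times\R$. Let $d(D,D')$ be
the number of rows in which $D$ and $D'$ differ.

\begin{definition}[zCDP~\cite{BS16}]
A mechanism $\mathcal M$ is \textbf{$\rho$-zCDP} if, whenever $d(D,D')=1$ and
$\lambda>1$, the R\'enyi divergence of order $\lambda$ of $\mathcal M(D)$ from
$\mathcal M(D')$ is at most $\lambda\rho$.
\end{definition}

We use three facts from~\cite{BS16}. Adding $\calN(0,s^2/(2\rho))$ noise to each
coordinate of a function with $\ell_2$ sensitivity $s$ is $\rho$-zCDP. Privacy
parameters add under adaptive composition and are preserved by post-processing.
For datasets at distance $j$, the divergence bound holds with $j^2\rho$ in place
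of $\rho$ (group privacy).

\subsection{Private Tests and the Noise Constant}

A test is described by its rejection probability $\phi(D)\in[0,1]$. Let
$\calR_\rho$ be the set of pairs $(u,u')\in[0,1]^2$ such that both R\'enyi
divergences between $\mathrm{Bern}(u)$ and $\mathrm{Bern}(u')$ are at most
$\lambda\rho$ at every order $\lambda>1$. A test is $\rho$-zCDP exactly when
$(\phi(D),\phi(D'))\in\calR_\rho$ for all neighbors. Define
\[
G(u)=G_\rho(u)=\max\{u':(u,u')\in\calR_\rho\}.
\]

\begin{lemma}\label{lem:G}
$G$ is a concave increasing bijection of $[0,1]$, and $G^{-1}(u)=1-G(1-u)$. For
$u\le u'$, we have $(u,u')\in\calR_\rho$ if and only if $u'\le G(u)$.
\end{lemma}

\begin{definition}[Noise Constant]
Let $G^j$ be the $j$-th iterate of $G$, for $j\in\mathbb Z$. Put
\[
Q(s,u)=\sum_{j\in\mathbb Z}|s+j|\,\bigl|G^j(u)-\ind\{s+j>0\}\bigr|,
\qquad
V(\rho)=2\int_0^1\min_{0<u<1}Q(s,u)\,ds .
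\]
Let $Q_M(s,u)$ be the part of the sum with $|j|\le Mk$.
\end{definition}

\begin{lemma}\label{lem:V}
Fix $\rho_0>0$. The following hold for $0<\rho\le\rho_0$, with constants that
depend only on $\rho_0$.
\begin{enumerate}
\item[(1)] There is a symmetric random variable $N_\rho$ with
$\E N_\rho^2=V(\rho)$ and $\pr[|N_\rho|>t]\le Ce^{-c\rho t^2}$ whose
distribution function $H$ satisfies $H(s+1)\le G(H(s))$ for all $s$.
\item[(2)] There are numbers $\epsilon_M$, tending to $0$ as $M\to\infty$, such
that $Q_M(s,u)\ge\min_{u'}Q(s,u')-\epsilon_Mk^2$ for all $s,u\in[0,1]$.
\item[(3)] The function $\rho V(\rho)$ is positive, continuous and at most
$1/2$. If $L$ is standard logistic, then
\[
\lim_{\rho\to0}\rho V(\rho)=\tfrac12\,\E\,g(L)^2,
\qquad\text{where}\quad
g(l)=\int_0^l\sqrt{\frac{\tanh(t/2)}{2t}}\,dt .
\]
In particular, $V(\rho)=\Theta(k^2)$, and $V((1-\zeta)\rho)/V(\rho)\to1$
uniformly in $\rho$ as $\zeta\to0$.
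\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:noise}.

\section{Hypothesis Testing for Linear Regression}

Let $Y\sim\calN(X\beta,\sigma^2I_n)$, where $X\in\R^{n\times p}$ is a fixed
design and $\beta$ and $\sigma>0$ are unknown. For a given unit vector
$a\in\R^p$, we test
\[
H_0:a^T\beta=0\qquad\text{against}\qquad H_1:a^T\beta\ne0 .
\]
Suppose that $X$ has full column rank, and let $\hat\beta$ be the least squares
estimate. Define
\[
A=\frac{X^TX}{n},\qquad
w_i=\frac{a^TA^{-1}x_i}{\sqrt{n\,a^TA^{-1}a}},\qquad
\hat e=Y-X\hat\beta,\qquad
S^2=\frac{\|\hat e\|^2}{n-p},\qquad
T=\frac{\langle w,Y\rangle}{S}.
\]
The $F$-statistic is $T^2$. The vector $w$ has unit length, lies in the column
space of $X$, and is orthogonal to $X\beta_0$ for every null $\beta_0$. So the
alternatives with noncentrality $\eta^2$ come in pairs $\beta_\pm$ given by
\begin{equation}\label{eq:pair}
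X\beta_\pm=X\beta_0\pm\eta\sigma w,\qquad a^T\beta_0=0 .
\end{equation}

\subsection{Power and Deficiency}

Let $\pi_n(\eta)$ be the power of the level-$\alpha$ $F$-test. Put
$z=\Phi^{-1}(1-\alpha/2)$ and
\[
h_\eta(s)=\Phi(\eta-s)+\Phi(-\eta-s),\qquad
\kappa=\frac\eta2\bigl(\varphi(z-\eta)-\varphi(z+\eta)\bigr).
\]
If $\Lambda\ge0$ and $\Lambda^2\sim\chi^2_{n-p-j}/(n-p)$ with $0\le j\le n/2$,
then
\begin{equation}\label{eq:Lambda}
|\E\Lambda-1|+\E(\Lambda-1)^2=O\bigl((j+1)/n\bigr).
\end{equation}
This follows from $(\Lambda-1)^2\le(\Lambda^2-1)^2$ and
$2(\Lambda-1)=(\Lambda^2-1)-(\Lambda-1)^2$. Taking $j=0$, we get
$\pr[|T|>s]=\E h_\eta(\Lambda s)=h_\eta(s)+O(1/n)$ for bounded $s\ge0$. Hence
the critical value of $|T|$ is $z+O(1/n)$, and
\begin{equation}\label{eq:Fpower}
\pi_n(\eta)=h_\eta(z)+O(1/n).
\end{equation}

Discarding a representative fraction $m/n=o(1)$ of the sample multiplies
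$\eta^2$ by $1-m/n$. This lowers $h_\eta(z)$ by $(1+o(1))\kappa m/n$. We
therefore say that a test with power $\pi_n(\eta)-\kappa m/n$ has
\textbf{deficiency} $m$.

\subsection{The Influence Scale of a Design}

Sort the \textbf{partial leverages} $w_i^2$ as
$w_{(1)}^2\ge\dots\ge w_{(n)}^2$. With $\log_+=\max\{\log,0\}$, define
\begin{equation}\label{eq:bm}
b_n^2=2\max_{1\le j\le n}w_{(j)}^2\log_+(\rho j),\qquad
m_n=4\,V(\rho)\,n\,b_n^2 .
\end{equation}
For the rest of the paper, set $\zeta=1/\log\log n$ and $\Delta=n^{\zeta}$. Note
that $\Delta$ grows faster than every power of $\log n$ and slower than every
positive power of $n$.

\begin{definition}[Regular Designs]\label{def:regular}
Fix $\gamma\in(0,1)$ and $\rho_0>0$, and let
$n^{-\gamma}\le\rho=\rho_n\le\rho_0$. A sequence of designs is \textbf{regular}
if, for all large $n$,
\begin{enumerate}
\item[(R1)] $\max_i\|x_i\|\le\Delta$ and $A\succeq I/\Delta$;
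\item[(R2)] $b_n^2\ge(\log\log n)^3\,w_{(1)}^2$.
\end{enumerate}
\end{definition}

We will work with the sum
\[
\Psi_X(b)=\sum_{i:\,w_i\ne0}\exp\Bigl(-\frac{b^2}{2w_i^2}\Bigr).
\]
In all similar sums below, terms with $w_i=0$ are zero.

\begin{lemma}\label{lem:Psi}
If $r=b_n^2/w_{(1)}^2>0$ and $0\le\epsilon<1$, then
\[
\Psi_X((1-\epsilon)b_n)\ge k^2e^{\epsilon r/2},\qquad
\Psi_X((1+\epsilon)b_n)\le k^2(1+\log n)e^{-\epsilon r}.
\]
For regular designs, $(2-o(1))\log(n\rho)\le nb_n^2\le3\Delta^3\log n$.
\end{lemma}

\begin{proof}
The $j$-th largest term of $\Psi_X(b_n)$ is at most $k^2/j$, with equality at an
index that attains the maximum in~\eqref{eq:bm}. Hence
$k^2\le\Psi_X(b_n)\le k^2(1+\log n)$. Replacing $b_n$ by $(1-\epsilon)b_n$
multiplies each term by at least $e^{\epsilon r/2}$. Replacing it by
$(1+\epsilon)b_n$ multiplies each term by at most $e^{-\epsilon r}$.

Under (R1), Cauchy--Schwarz gives $w_i^2\le x_i^TA^{-1}x_i/n\le\Delta^3/n$. This
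proves the upper bound on $nb_n^2$. Since $\sum_iw_i^2=1$, at least
$\zeta n/\Delta^3=n^{1-o(1)}$ indices have $w_i^2\ge(1-\zeta)/n$. The lower
bound follows because $\log(n\rho)\ge(1-\gamma)\log n$.
\end{proof}

\section{A Lower Bound for All Differentially Private Tests}

In this section we show that the deficiency is at least $(1-o(1))m_n$. By
Lemma~\ref{lem:Psi}, regular designs satisfy the conditions of the theorem.

\begin{theorem}\label{thm:lower}
Fix $p$, $\alpha\in(0,1)$, $\eta>0$ and $\rho_0>0$. Let $X=X_n$ be full-rank
designs and let $\rho=\rho_n\le\rho_0$. Suppose that
\[
w_{(1)}^2=o(b_n^2)\qquad\text{and}\qquad b_n^2=o(\rho).
\]
Let $\beta_0,\beta_\pm$ and $\sigma$ be as in~\eqref{eq:pair}. Let $\phi$ be a
test that is $\rho$-zCDP with respect to changing one response and that
satisfies $\E_{\beta_0}\phi\le\alpha$. The test may depend on $X$, $\beta_0$,
$\sigma$ and $\eta$. Then
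\[
\frac{\E_{\beta_+}\phi+\E_{\beta_-}\phi}{2}\le
\pi_n(\eta)-(1-o(1))\,\frac{\kappa\,m_n}{n}.
\]
If $\phi$ is unbiased at level $\alpha$, the same bound holds for each of
$\E_{\beta_+}\phi$ and $\E_{\beta_-}\phi$.
\end{theorem}

We first construct a coupling. Then we use it to constrain the conditional
rejection probability, and finally we convert that constraint into lost power.

\subsection{Hiding One Extreme Observation}

\begin{lemma}\label{lem:couple}
Let $b>0$. Put $q_i=\exp(-(b+|w_i|)^2/(2w_i^2))$ and
$\delta=(\sum_iq_i)^{-1/2}$. There is a coupling $(\eps,\eps')$ of two
$\calN(0,I_n)$ vectors such that, with probability at least $1-2\delta$, they
differ in one coordinate and $\langle w,\eps'-\eps\rangle=2b$.
\end{lemma}

\begin{proof}
Choose an index $i$ with probability $\delta^2q_i$, and let $U$ be uniform on
$[-1,1]$. Let $\eps^\pm$ have $i$-th coordinate $U\pm b/w_i$. Fill the other
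coordinates of both vectors with the same independent standard normals. Then
$\eps^-$ and $\eps^+$ differ in one coordinate, and
$\langle w,\eps^+-\eps^-\rangle=2b$.

The density of $\eps^\pm$ with respect to $\calN(0,I_n)$ is
\[
\sum_i\delta^2q_i\,\ell_i(\eps_i),\qquad\text{where}\quad
\ell_i(t)=\frac{\ind\{|t\mp b/w_i|\le1\}}{2\varphi(t)}\le\frac{2}{q_i}.
\]
Under $\calN(0,I_n)$, the variables $\ell_i(\eps_i)$ are independent with mean
one and variance at most $2/q_i$. So the density has variance at most
$2\delta^4\sum_iq_i=2\delta^2$. Each of $\eps^\pm$ is therefore within total
variation distance $\delta$ of $\calN(0,I_n)$. Couple each of them maximally to
an exact Gaussian vector.
\end{proof}

Let $P=I-ww^T$ and $\eps\sim\calN(0,I_n)$. The rejection probability conditional
on the value $t$ of the standardized statistic is
\[
\bar\phi(t)=\E\,\phi\bigl(X,\;X\beta_0+\sigma(P\eps+tw)\bigr).
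\]

\begin{lemma}\label{lem:climb}
Let $b$ and $\delta$ be as in Lemma~\ref{lem:couple}. For every $t\in\R$ and
every integer $j\ge0$,
\[
\bar\phi(t+2bj)\le G^j(\bar\phi(t))+2j\delta,\qquad
\bar\phi(t-2bj)\ge G^{-j}(\bar\phi(t))-2j\delta .
\]
\end{lemma}

\begin{proof}
Glue $j$ copies of the coupling. This gives standard Gaussian vectors $\eps$ and
$\eps'$ that, with probability at least $1-2j\delta$, differ in at most $j$
coordinates and satisfy $\langle w,\eps'-\eps\rangle=2bj$. On this event,
\[
\bigl(P\eps'+(t+2bj)w\bigr)-\bigl(P\eps+tw\bigr)=\eps'-\eps .
\]
So the corresponding datasets $D$ and $D'$ differ in at most $j$ responses, and
$\phi(D')\le G^j(\phi(D))$. The function $G^j$ is concave by Lemma~\ref{lem:G}.
Taking expectations and applying Jensen's inequality proves the first claim. The
second claim is the first one applied to $1-\phi$ and $-w$.
\end{proof}

\subsection{From Conditional Rejection Probabilities to Power}

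\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\phi^*(t)=\ind\{|t|>z\}$ and $J(t)=e^{-\eta^2/2}\cosh(\eta t)$. The average
power of $\phi$ is $\int\bar\phi J\varphi$, whereas
$h_\eta(z)=\int\phi^*J\varphi$. The level condition says that
$\int(\phi^*-\bar\phi)\varphi\ge0$. Both $\phi^*-\bar\phi$ and $J-J(z)$ have the
sign of $|t|-z$, so
\begin{equation}\label{eq:NP}
h_\eta(z)-\int\bar\phi J\varphi\;\ge\;
\int|\phi^*(t)-\bar\phi(t)|\;|J(t)-J(z)|\;\varphi(t)\,dt .
\end{equation}

Fix $\epsilon\in(0,1/2)$ and a large $M$, and put $b=(1-2\epsilon)b_n$. For
large $n$, we have $b+|w_i|\le(1-\epsilon)b_n$ for all $i$. Hence
$\delta^{-2}\ge\Psi_X((1-\epsilon)b_n)$, and Lemma~\ref{lem:Psi} gives
$\delta=o(1/k)$.

Consider the points $t=z+2b(s+j)$ with $0<s<1$ and $|j|\le Mk$. They fill an
interval around $z$ whose length is $O(b_nk)=o(1)$. Since
$J'(z)\varphi(z)=\kappa$, on this interval
\[
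|J(t)-J(z)|\,\varphi(t)=(1+o(1))\,\kappa\,|t-z| .
\]
For each $s$, apply Lemma~\ref{lem:climb} at the point $z+2bs$. Writing
$u=\bar\phi(z+2bs)$, we obtain
\begin{align*}
\sum_{|j|\le Mk}|s+j|\,\bigl|\bar\phi(z+2b(s+j))-\ind\{s+j>0\}\bigr|
&\ge Q_M(s,u)-O(k^3\delta)\\
&\ge\min_{u'}Q(s,u')-(\epsilon_M+o(1))k^2,
\end{align*}
where the last step is Lemma~\ref{lem:V}(2). Now integrate over $s$. The
interval contributes at least
\[
\kappa\,(2b)^2\bigl(V(\rho)/2-(\epsilon_M+o(1))k^2\bigr)
\]
to~\eqref{eq:NP}. Replacing $w$ by $-w$ gives the same bound for an interval
around $-z$.

Recall that $V(\rho)=\Theta(k^2)$. Letting $M\to\infty$ and $\epsilon\to0$ after
$n\to\infty$, we find that~\eqref{eq:NP} is at least
$(1-o(1))\,4\kappa V(\rho)b_n^2=(1-o(1))\kappa m_n/n$. By~\eqref{eq:Fpower} we
may replace $h_\eta(z)$ by $\pi_n(\eta)$, because $1/n\le w_{(1)}^2=o(b_n^2)$.

An unbiased test satisfies
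$\int(\phi^*-\bar\phi)\varphi=\int t\,(\phi^*-\bar\phi)\varphi=0$. To bound its
power at $\beta_+$, we may therefore replace $J(t)-J(z)$ in~\eqref{eq:NP} by
$e^{\eta t-\eta^2/2}-c_1-c_2t$, where $c_1$ and $c_2$ make this function vanish
at $\pm z$. The function is convex, so it has the sign of $|t|-z$. The absolute
values of its slopes at $\pm z$ add up to $2J'(z)$. The rest of the proof is
unchanged, and $\beta_-$ is symmetric.
\end{proof}

\section{A Differentially Private Test That Attains the Bound}

In this section we show that the constant in Theorem~\ref{thm:lower} is sharp,
even when whole rows are protected and the test must be valid on all designs.

\begin{theorem}\label{thm:upper}
Fix $p$, $\alpha\in(0,1)$, $\gamma\in(0,1)$ and $\rho_0>0$. There is an $n_0$
such that, for $n\ge n_0$ and $n^{-\gamma}\le\rho\le\rho_0$, Algorithm~1 has the
following properties.
\begin{enumerate}
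\item It is $\rho$-zCDP with respect to changing one row.
\item For every $X\in\R^{n\times p}$, every null $\beta$ and every $\sigma>0$,
it rejects with probability at most $\alpha$.
\item Fix $\eta>0$ and a regular sequence of designs. Uniformly over all
$(\beta,\sigma)$ with noncentrality $\eta^2$, its power is
\[
\pi_n(\eta)-(1+o(1))\,\frac{\kappa\,m_n}{n}.
\]
\end{enumerate}
\end{theorem}

Throughout this section $n$ is large. Constants depend only on
$p,\alpha,\gamma,\rho_0$ and, in statements about alternatives, on $\eta$. The
notation $\tO(\cdot)$ hides a factor $C\Delta^C=n^{o(1)}$. We will often use
that $k/\sqrt n\le n^{-(1-\gamma)/2}$ is small enough to absorb such factors.

\subsection{The Test}

Call $b$ \textbf{admissible} if $(\log n)^{1/4}\le b\sqrt n\le2\Delta^2$. Call a
design \textbf{tame} if $\max_i\|x_i\|\le\Delta$ and $A\succeq I/(2\Delta)$. Let
$\chi_b(t)=\operatorname{sign}(t)(|t|-b)_+$ be the part of $t$ that is removed
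by clipping to $[-b,b]$. Define
\[
I_i=\frac{w_i\hat e_i}{S},\qquad T_b=T-\sum_{i=1}^n\chi_b(I_i).
\]
Let $\calG_b$ be the set of datasets that have a tame design and satisfy
\[
S>0,\qquad\max_i|\hat e_i|\le\Delta S,\qquad|T|\le\Delta,\qquad
\#\{i:|I_i|>b\}\le\Delta^3k\sqrt n .
\]
For an arbitrary dataset $D$, put
\[
f_b(D)=\min\Bigl\{\Delta,\ \inf_{D'\in\calG_b}
\bigl(|T_b(D')|+2(1+\zeta)\,b\,d(D,D')\bigr)\Bigr\}.
\]
This function is semialgebraic, and hence measurable. By the triangle inequality
it has sensitivity at most $2(1+\zeta)b$.

Let $\calX_b$ be the compact set of designs that satisfy (R1) and
$\Psi_X((1-\zeta)b)\le\zeta^2k^2$. Let $d_b(X)$ be the least number of rows of
$X$ that must be changed to reach $\calX_b$, with $d_b(X)=n$ if $\calX_b$ is
empty. The function $d_b$ has sensitivity at most $1$ and is nonincreasing in
$b$. Finally, let $\calB$ consist of the numbers
$(1+\zeta)^i(\log n)^{1/4}/\sqrt n$, $i=0,1,\dots$, that are at most
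$\Delta^2/\sqrt n$. There are $O(\log n)$ of them.

\begin{framed}
\noindent\textbf{Algorithm 1: $\rho$-zCDP test with asymptotically optimal
deficiency}

\noindent\textbf{Data:} $D=(X,Y)$.\qquad\textbf{Input:} $a$, $\rho$, $\alpha$.
\begin{enumerate}
\item For each $b\in\calB$, compute
$\tilde d_b=d_b(X)+\calN(0,|\calB|/(2\zeta\rho))$.
\item Let $b_0$ be the least $b\in\calB$ with $\tilde d_b\le k\log^2n$. If there
is none, fail to reject. Otherwise set $b=(1+\zeta)^3b_0$.
\item Form $D^\circ$ from $D$ by replacing each row that has $\|x_i\|>\Delta$
with $(0,0)$.
\item Draw $W=(2+3\zeta)\,b\,N_{(1-\zeta)\rho}$. Set
\[
v=(2+3\zeta)^2b^2\,V((1-\zeta)\rho),\qquad t_0=z(1+v/2)+\sqrt\zeta\,v .
\]
\item Reject the null if and only if
$f_b(D^\circ)-\zeta b\,d_b(X)\ge t_0+W$.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:private}
Algorithm~1 is $\rho$-zCDP.
\end{lemma}

\begin{proof}
Step~1 is a $\zeta\rho$-zCDP Gaussian mechanism. Now fix $b$. Step~3 acts on
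each row separately, so
\[
s(D)=\frac{f_b(D^\circ)-\zeta b\,d_b(X)-t_0}{(2+3\zeta)b}
\]
has sensitivity at most $1$. The rejection probability is $H(s(D))$, where $H$
is the distribution function of $N_{(1-\zeta)\rho}$. By Lemmas~\ref{lem:G}
and~\ref{lem:V}(1), Step~5 is $(1-\zeta)\rho$-zCDP. Composition completes the
proof.
\end{proof}

\subsection{Sensitivity of the Clipped Statistic}

\begin{lemma}\label{lem:sens}
If $b$ is admissible and $D\in\calG_b$, then $f_b(D)=\min\{\Delta,|T_b(D)|\}$.
\end{lemma}

\begin{proof}
Let $D'\in\calG_b$ and $j=d(D,D')$. If $j>\Delta\sqrt n$, then $bj>\Delta$, and
$D'$ does not affect $f_b(D)$. So it suffices to prove that
\begin{equation}\label{eq:lip}
|T_b(D')-T_b(D)|\le2(1+\zeta)bj\qquad\text{when }j\le\Delta\sqrt n .
\end{equation}
Primes denote quantities computed from $D'$. Inequality~\eqref{eq:lip} is
symmetric in $D$ and $D'$, and it is invariant under rescaling all responses. We
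may therefore assume that $S'\le S=1$.

Let $E$ be the set of differing rows, and let
$A_0=\frac1n\sum_{i\notin E}x_ix_i^T$. The matrices $A$, $A'$ and $A_0$ have
inverses of norm $\tO(1)$. They differ by $\tO(j/n)$, and hence so do their
inverses. For $i\notin E$ we have
$\hat e_i-\hat e_i'=x_i^T(\hat\beta'-\hat\beta)$. The two sets of normal
equations then give
\begin{equation}\label{eq:beta}
\hat\beta'-\hat\beta=\frac1nA_0^{-1}\sum_{i\in E}(x_i'\hat e_i'-x_i\hat e_i).
\end{equation}
Thus $\hat e_i-\hat e_i'=\tO(j/n)$ for $i\notin E$. All residuals are at most
$\Delta$ in absolute value, so $\|\hat e\|^2-\|\hat e'\|^2=\tO(j)$ and
$S'=1+\tO(j/n)$.

Put $\theta=\sqrt n/(S\sqrt{a^TA^{-1}a})$. Then
\[
T=\theta\,a^T\hat\beta,\qquad I_i=\frac\theta n\,a^TA^{-1}x_i\hat e_i,\qquad
\theta=\tO(\sqrt n),\qquad\theta'/\theta=1+\tO(j/n).
\]
It follows that $I_i'-I_i=\tO(jn^{-3/2})$ for $i\notin E$.
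Using~\eqref{eq:beta} and $|T'|\le\Delta$, we also get
\[
T'-T=\theta\,a^T(\hat\beta'-\hat\beta)+T'\Bigl(1-\frac\theta{\theta'}\Bigr)
=\sum_{i\in E}(I_i'-I_i)+\tO\bigl(j^2n^{-3/2}+j/n\bigr).
\]
The error term is $\tO(j/n)$ because $j\le\Delta\sqrt n$. Therefore
\[
T_b'-T_b=\sum_{i\in E}\Bigl[\bigl(I_i'-\chi_b(I_i')\bigr)-
\bigl(I_i-\chi_b(I_i)\bigr)\Bigr]
-\sum_{i\notin E}\bigl[\chi_b(I_i')-\chi_b(I_i)\bigr]+\tO(j/n).
\]
The first sum is at most $2bj$ in absolute value. The second sum has at most
$2\Delta^3k\sqrt n$ nonzero terms, each of size $\tO(jn^{-3/2})$. So the second
sum and the error term together are $\tO(jk/n)=o(\zeta bj)$. This
proves~\eqref{eq:lip}.
\end{proof}

\subsection{The Effect of Clipping}

We next show that clipping has a small effect on designs close to $\calX_b$. We
begin with a helper lemma on the partial leverages.

\begin{lemma}\label{lem:weights}
Let $b$ be admissible. Let $X$ be a tame design that agrees with some
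$X'\in\calX_b$ outside a set $E$ of at most $\Delta^2\sqrt n$ rows. Then
\[
\sum_{i\notin E}\exp\Bigl(-\frac{(1-\zeta/2)^2b^2}{2w_i^2}\Bigr)\le2\zeta^2k^2 .
\]
\end{lemma}

\begin{proof}
We have $\|A-A'\|=\tO(n^{-1/2})$, so $w_i-w_i'=\tO(1/n)$ for $i\notin E$. The
terms with $|w_i|\le n^{-3/4}$ add up to at most $ne^{-\sqrt n/8}$. For every
other $i\notin E$ we have $|w_i'|\ge(1-\zeta/2)|w_i|$. Since
$(1-\zeta/2)^2\ge1-\zeta$, each such term is at most the corresponding term of
$\Psi_{X'}((1-\zeta)b)$. That sum is at most $\zeta^2k^2$.
\end{proof}

\begin{lemma}\label{lem:R}
Let $b$ be admissible, and let $X$ satisfy $j=d_b(X)\le\Delta^2\sqrt n$. Suppose
either that the null holds, in which case put $\eta=0$, or that $j=0$ and the
noncentrality is $\eta^2$. Compute $T$ and $R=T_b-T$ from $D^\circ$. Then:
\begin{enumerate}
\item[(1)] $T=(Z\pm\eta)/\Lambda$, where $Z\sim\calN(0,1)$ and
$\Lambda^2\sim\chi^2_{n-p-j_0}/(n-p)$ for some $j_0\le j$. The variables
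$Z,\Lambda,R$ are independent, and $R$ is symmetric.
\item[(2)] $\pr[D^\circ\notin\calG_b]=O(n^{-10})$.
\item[(3)] $\E R^2=O(\zeta b^2k^2)+\tO(j/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $X'\in\calX_b$ that differs from $X$ in a set $E$ of $j$ rows. The $j_0$
rows replaced in Step~3 all lie in $E$. So the design $X^\circ$ of $D^\circ$
also agrees with $X'$ outside $E$. It is tame because $j\Delta^2/n=o(1/\Delta)$.
All quantities below refer to $D^\circ$. Its response vector is
$X^\circ\beta+\sigma\eps$, where $\eps$ is zero on the replaced rows and
standard normal elsewhere.

(1): The estimate $\hat\beta$, the length $\|\hat e\|$ and the direction
$\hat e/\|\hat e\|$ are independent. The direction is uniform on a sphere, and
$R$ is an odd function of it. Take $Z=\langle w,\eps\rangle$ and
$\Lambda=S/\sigma$.

(2): Every leverage of a tame design is $\tO(1/n)$. By Gaussian and chi-squared
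tail bounds, the following event $\mathcal E$ has probability $1-O(n^{-10})$:
\[
\max_i|\eps_i|\le\log n,\qquad|T|\le\log n,\qquad
|\Lambda-1|=\tO(n^{-1/2}),\qquad
\max_i|\hat e_i/\sigma-\eps_i|=\tO(n^{-1/2}).
\]
On $\mathcal E$, the first three conditions in the definition of $\calG_b$ hold,
and $I_i=w_i\eps_i+\tO(1/n)$ for all $i$. So on $\mathcal E$, every index with
$|I_i|>b$ is counted by
\[
K=\#\{i:|w_i\eps_i|>(1-\zeta/2)b\}.
\]
This is a sum of independent indicators, and $\E K\le j+4\zeta^2k^2$ by
Lemma~\ref{lem:weights}. A Chernoff bound gives
$\pr[K>\Delta^3k\sqrt n]=O(n^{-10})$.

(3): On $\mathcal E$ we have $R=-\sum_i\chi_b(w_i\eps_i)+\tO(K/n)$. We always
have $|R|\le\sum_i|I_i|\le\sqrt n$. The variables $\chi_b(w_i\eps_i)$ are
independent and centered. Since $\varphi(t+s)\le e^{-t^2/2}\varphi(s)$ for
$s,t\ge0$,
\[
\E\chi_b(w_i\eps_i)^2\le w_i^2\exp\Bigl(-\frac{b^2}{2w_i^2}\Bigr)
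\le\frac{4b^2}{\zeta}\exp\Bigl(-\frac{(1-\zeta/2)^2b^2}{2w_i^2}\Bigr).
\]
Use the first bound for $i\in E$. Use the second bound and
Lemma~\ref{lem:weights} for $i\notin E$. As $\E K^2=O(j^2+k^4)$, we obtain
\[
\E R^2\le16\zeta b^2k^2+\tO(j/n)+\tO\bigl((j^2+k^4)/n^2\bigr)+O(n^{-9}).
\]
Finally, $j^2/n^2\le j/n$ and $\tO(k^4/n^2)=o(\zeta k^2/n)=o(\zeta b^2k^2)$.
\end{proof}

\subsection{Choosing the Clipping Bound}

\begin{lemma}\label{lem:select}
For regular designs, with probability $1-O(n^{-10})$, Step~2 selects a value $b$
such that $X\in\calX_b$ and $b_n\le b\le(1+\zeta)^7b_n$.
\end{lemma}

\begin{proof}
The noise in Step~1 has variance $O(k^2\log n/\zeta)$. So with the stated
probability, all the noise terms are at most $k\log^2n$ in absolute value.
Assume this.

Let $b'\ge(1+\zeta)^3b_n$, so that $(1-\zeta)b'\ge(1+\zeta)b_n$. By
Lemma~\ref{lem:Psi} and (R2),
\[
\Psi_X((1-\zeta)b')\le k^2(1+\log n)e^{-(\log\log n)^2}\le\zeta^2k^2 .
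\]
Hence $X\in\calX_{b'}$. By the bounds on $b_n$ in Lemma~\ref{lem:Psi}, the grid
$\calB$ contains such a $b'$ with $b'\le(1+\zeta)^4b_n$. So $b_0$ exists and
$b_0\le(1+\zeta)^4b_n$.

Suppose that $b_0\le b_n$. Then $d_{b_n}(X)\le d_{b_0}(X)\le2k\log^2n$. Apply
Lemma~\ref{lem:weights} to the rows that $X$ shares with a nearest design in
$\calX_{b_n}$, and apply (R2) to the other rows. This gives
\[
\Psi_X(b_n)\le2\zeta^2k^2+2k\log^2n\cdot e^{-(\log\log n)^3/2}<k^2,
\]
which contradicts Lemma~\ref{lem:Psi}. Thus $b_0>b_n$, and $b=(1+\zeta)^3b_0$
has the required properties.
\end{proof}

\subsection{Significance and Power}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part~1 is Lemma~\ref{lem:private}. The selected $b$ is always admissible and is
independent of $Y$, so we condition on it. Let $j=d_b(X)$. By
Lemma~\ref{lem:V},
\[
v=\E W^2=\Theta(b^2k^2)\le n^{-\Omega(1)},\qquad
\E|W|^3=O(v^{3/2}),\qquad
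\pr[|W|>z/2]=O(n^{-10}).
\]
Also $1/n=o(\zeta v)$, because $nb^2\ge\sqrt{\log n}$.

If $j>\Delta^2\sqrt n$, then $\zeta bj>\Delta\ge f_b(D^\circ)$, and the test
rejects with probability $O(n^{-10})$. So assume that we are in one of the two
cases of Lemma~\ref{lem:R}. Put $t_1=t_0+\min\{\zeta bj,1\}$.

Suppose that $D^\circ\in\calG_b$ and $|W|\le z/2$. By Lemma~\ref{lem:sens},
rejection then implies $|T+R|\ge t_1+W$, and the two are equivalent when $j=0$.
By Lemma~\ref{lem:R}(1), including the symmetry of $R$,
\[
\pr\bigl[|T+R|\ge t_1+W\bigr]
=\E\,h_\eta\bigl(\Lambda(t_1+W+R)\bigr)+O(n^{-10}).
\]
The first three derivatives of $h_\eta$ are bounded. The variables $R,\Lambda,W$
are independent, and $R$ and $W$ have mean zero. We Taylor expand in these
variables one at a time. Removing $R$ costs $O(\E R^2)$. Replacing $\Lambda$ by
$1$ costs $O((j+1)/n)$ by~\eqref{eq:Lambda}. Expanding to second order in $W$
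leaves an error $O(v^{3/2})$. With Lemma~\ref{lem:R}(2) and~(3), we conclude
that
\begin{equation}\label{eq:reject}
\pr[\text{reject}]\le h_\eta(t_1)+\frac v2\,h_\eta''(t_1)+O(\zeta v)+\tO(j/n),
\end{equation}
with equality when $j=0$.

\emph{Significance.} We have $zh_0'(z)+h_0''(z)=0$. So the function
$h_0+\frac v2h_0''$ equals $\alpha+O(v^2)$ at $z(1+v/2)$. Its derivative on
$[z,z+2]$ is at most $-c$ for some constant $c>0$. Under the null,
\eqref{eq:reject} is therefore at most
\[
\alpha-c\sqrt\zeta\,v-c\min\{\zeta bj,1\}+O(\zeta v)+\tO(j/n).
\]
For large $n$, the first negative term dominates $O(\zeta v)$. The second
dominates $\tO(j/n)$, since $b\ge n^{-1/2}$ and $j\le\Delta^2\sqrt n$. None of
the constants depends on $X$, $\beta$, $\sigma$ or $b$. This proves Part~2.

\emph{Power.} By Lemma~\ref{lem:select}, with probability $1-O(n^{-10})$ we have
$j=0$ and $b=(1+O(\zeta))b_n$. Then $v=(1+o(1))m_n/n$ by Lemma~\ref{lem:V}(3).
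Direct differentiation gives $zh_\eta'(z)+h_\eta''(z)=-2\kappa$.
So~\eqref{eq:reject} equals
\[
h_\eta(z)+\frac v2\bigl(zh_\eta'(z)+h_\eta''(z)\bigr)+o(v)
=h_\eta(z)-(1+o(1))\,\kappa v .
\]
Part~3 now follows from~\eqref{eq:Fpower}.
\end{proof}

\section{Optimal Deficiency in Simple Linear Regression Models}

We now evaluate $m_n$ for the two problems of~\cite{AV22}. Let $x_1,x_2,\dots$
be independent copies of a nonconstant scalar random variable $x$. Significance
and power are conditional on these values. Assume that
$n^{-\gamma}\le\rho\le\rho_0$, and put $\ell=\log(n\rho)$.

We consider two kinds of tails for a standardized version $\xi$ of $x$, and
define
\[
\Xi(\ell)=
\begin{cases}
2B^2\ell&\text{if }\operatorname{ess\,sup}|\xi|=B<\infty,\\[4pt]
\dfrac{2\nu\ell}{2+\nu}\Bigl(\dfrac{2\ell}{c(2+\nu)}\Bigr)^{2/\nu}
&\text{if }-\log\pr[|\xi|>t]\sim ct^\nu\text{ as }t\to\infty,
\text{ with }c,\nu>0 .
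\end{cases}
\]

\subsection{Testing a Linear Relationship}

Here the rows of the design are $(1,x_i)$, and the null says that the slope is
zero.

\begin{corollary}\label{cor:linear}
Suppose that $\xi=(x-\E x)/\sqrt{\operatorname{var}x}$ has one of the two kinds
of tails above. Then almost surely the designs are regular, and the optimal
deficiency is $m_n=(4+o(1))\,V(\rho)\,\Xi(\ell)$.
\end{corollary}

\begin{proof}
All statements hold almost surely. The weight $w_i$ is proportional to
$x_i-\bar x$. By the strong law, $\sqrt n\,|w_i|=(1+o(1))|\xi_i|+o(1)$ uniformly
in $i$, and $A$ has a positive definite limit.

In the bounded case, $nw_{(1)}^2\le B^2+o(1)$. For each $\epsilon>0$, a positive
fraction of the indices have $nw_i^2\ge B^2-\epsilon$. Hence
$nb_n^2\sim2B^2\ell$.

In the second case, the Borel--Cantelli lemma gives
$c\max_{i\le n}|\xi_i|^\nu\le(1+o(1))\log n$. For each rational $u\in(0,1)$,
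Chernoff bounds and the same lemma show that $n^{1-u+o(1)}$ indices have
$c|\xi_i|^\nu>u\log n$. By monotonicity, uniformly in $j$,
\[
nw_{(j)}^2=\bigl(\log(n/j)/c\bigr)^{2/\nu}+o\bigl((\log n)^{2/\nu}\bigr).
\]
Put $t=\log(n/j)$, so that $\log(\rho j)=\ell-t$. Since $\ell=\Theta(\log n)$,
we get
\[
nb_n^2\sim\max_{0\le t\le\ell}\,2(t/c)^{2/\nu}(\ell-t)=\Xi(\ell).
\]
The maximum is attained at $t=2\ell/(2+\nu)$.

In both cases the rows have at most polylogarithmic size, and
$b_n^2/w_{(1)}^2=\Theta(\log n)$. So the designs are regular, and
Theorems~\ref{thm:lower} and~\ref{thm:upper} apply.
\end{proof}

A uniform law has $B^2=3$, so $\Xi=6\ell$. A normal law has $(c,\nu)=(1/2,2)$,
so $\Xi=\ell^2$. An exponential law has $(c,\nu)=(1,1)$, so $\Xi=8\ell^3/27$.
This gives the table in the introduction. By Lemma~\ref{lem:Psi}, no regular
design has deficiency below $(8-o(1))V(\rho)\ell$. A balanced binary covariate,
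for which $B=1$, attains this value.

\subsection{Testing for Mixtures}

Here the first $n_1$ rows are $(x_i,0)$ and the remaining rows are $(0,x_i)$.
The null says that the two coefficients are equal.

\begin{corollary}\label{cor:mixture}
Suppose that $n_1/n\to\vartheta\in(0,1/2]$, and that $\xi=x/\sqrt{\E x^2}$ has
one of the two kinds of tails above. Then almost surely the designs are regular,
and the optimal deficiency is
\[
m_n=(4+o(1))\,\frac{1-\vartheta}{\vartheta}\,V(\rho)\,\Xi(\ell).
\]
\end{corollary}

\begin{proof}
Let $s_1$ and $s_2$ be the sums of $x_i^2$ over the two groups. In the first
group,
\[
nw_i^2=\frac{n\,s_2\,x_i^2}{s_1(s_1+s_2)}
=(1+o(1))\,\frac{1-\vartheta}{\vartheta}\,\xi_i^2 .
\]
In the second group, the factor is $\vartheta/(1-\vartheta)$ instead. To bound
$b_n$ from above, give every row the larger factor. To bound it from below, keep
only the first group. Since $\log n_1=\log n+O(1)$, the calculation in
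Corollary~\ref{cor:linear} gives the same answer for both bounds. Regularity
follows in the same way.
\end{proof}

For example, the split into $1/8$ and $7/8$ used in the experiments
of~\cite{AV22} makes privacy cost seven times as many observations as an even
split. This is in addition to the power that the non-private test loses from the
imbalance.

\section{Conclusion}

For one linear restriction on a regular Gaussian linear model, we have found the
optimal deficiency of $\rho$-zCDP tests up to a factor $1+o(1)$, for
$n^{-\gamma}\le\rho\le O(1)$. The cost always diverges, and it is determined by
the sorted partial leverages and the privacy parameter.

The results are asymptotic, and the error terms in our analysis decay slowly.
The purpose of Algorithm~1 is to show that the lower bound is sharp. We have not
given an efficient implementation of it or evaluated it experimentally. We leave
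open whether a practical test attains the same constant, and what the deficiency
is for several restrictions or for covariates with polynomial tails.

\appendix

\section{Optimal Noise for a Binary Decision}\label{app:noise}

We write $D_\lambda(u\|u')$ for the R\'enyi divergence between Bernoulli
distributions, with $D_1$ the Kullback--Leibler divergence. For integers
$j\ge1$, we will use the bounds
\begin{equation}\label{eq:Gbounds}
\Phi\bigl(\Phi^{-1}(u)+j\sqrt{2\rho}\bigr)\le G_\rho^j(u)\le G_{j^2\rho}(u)\le
u+e^{j^2\rho}\sqrt{u(1-u)} .
\end{equation}
The first comes from thresholding the Gaussian mechanism and iterating. The
second is group privacy. The third follows from
$e^{D_2(u'\|u)}=1+(u'-u)^2/(u(1-u))$.

\begin{proof}[Proof of Lemma~\ref{lem:G}]
The function $e^{(\lambda-1)D_\lambda(u\|u')}$ is jointly convex and lower
semicontinuous. So $\calR_\rho$ is closed and convex. It contains the diagonal.
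It is invariant under swapping coordinates and under
$(u,u')\mapsto(1-u,1-u')$. Convexity shows that $G$ is concave and proves the
last claim.

We have $G(0)=0$ and $G(1)=1$. Also $G(u)<1$ for $u<1$, because the divergences
must be finite. So $G$ is strictly increasing. It is continuous in the interior
by concavity, and at the endpoints by~\eqref{eq:Gbounds}. By the two symmetries,
both $G^{-1}(u)$ and $1-G(1-u)$ equal $\min\{u':(u,u')\in\calR_\rho\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
We first locate the minimizers of $Q(s,\cdot)$ for $s\in[0,1]$.
By~\eqref{eq:Gbounds}, for $0<\tau\le1/2$, $u\in[\tau,1-\tau]$ and $j\ge0$,
\begin{equation}\label{eq:tails}
\max\{1-G^j(u),\,G^{-j}(u)\}\le\Phi\bigl(\Phi^{-1}(1-\tau)-\sqrt2\,j/k\bigr).
\end{equation}
So $Q$ is finite and continuous for $0<u<1$, and $Q(s,1/2)\le C_0k^2$ for a
constant $C_0$. Choose a constant $M_0$ with
$\frac12\sum_{1\le j\le M_0k}(j-1)>C_0k^2$. By the upper bound
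in~\eqref{eq:Gbounds}, there is a constant $\tau>0$ such that $G^j(u)\le1/2$
whenever $u<\tau$ and $0\le j\le M_0k$. Thus $Q_{M_0}(s,u)>C_0k^2$ for $u<\tau$.
The negative values of $j$ give the same bound for $u>1-\tau$. Hence the minimum
is attained, and all minimizers lie in $[\tau,1-\tau]$.

(2): We may assume that $M\ge M_0$. For $u\notin[\tau,1-\tau]$, we have just
shown that $Q_M(s,u)$ exceeds the minimum. For $u\in[\tau,1-\tau]$,
\eqref{eq:tails} gives $Q(s,u)-Q_M(s,u)\le\epsilon_Mk^2$ with $\epsilon_M\to0$.

(1): We have $Q(s+1,G(u))=Q(s,u)$. So $Q(s,\cdot)$ has a largest minimizer
$u(s)$ for every real $s$, and $u(s+1)=G(u(s))$. For $u<u'$, the difference
\[
Q(s,u)-Q(s,u')=\sum_j(s+j)\bigl(G^j(u')-G^j(u)\bigr)
\]
is strictly increasing in $s$. It follows that $u(s)$ is nondecreasing. Let
$H_1$ be its right-continuous version, which also satisfies
$H_1(s+1)=G(H_1(s))$. By~\eqref{eq:tails}, $H_1$ is a distribution function with
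the claimed tails. Its second moment is
\[
2\int_\R|s|\,\bigl|H_1(s)-\ind\{s>0\}\bigr|\,ds
=2\int_0^1Q(s,u(s))\,ds=V(\rho).
\]
Let $N_\rho$ be a draw from $H_1$ multiplied by an independent random sign. The
set $\calR_\rho$ is closed, convex and invariant under the two symmetries. So
the distribution function $H$ of $N_\rho$ still satisfies
$(H(s),H(s+1))\in\calR_\rho$.

(3): Taking $u=\Phi(\sqrt{2\rho}\,s)$ and using~\eqref{eq:Gbounds} shows that
$V(\rho)$ is at most the variance of $\calN(0,1/(2\rho))$. Also $V(\rho)>0$,
since the minimum of $Q(s,\cdot)$ is attained and $Q>0$.

For $0<u\le u'<1$, let
\[
\varrho(u,u')=\sup_{\lambda\ge1}\lambda^{-1}
\max\{D_\lambda(u\|u'),D_\lambda(u'\|u)\}.
\]
Since $D_\lambda\le D_\infty<\infty$, the supremum is attained and $\varrho$ is
continuous. As $u'$ goes from $u$ to $1$, it increases strictly from $0$ to
$\infty$. So $G_\rho(u)$ is the unique solution of $\varrho(u,u')=\rho$, and it
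is jointly continuous in $(\rho,u)$. With~\eqref{eq:tails}, this shows that $V$
is continuous.

It remains to find the limit. Let $l=\logit u$, and let
$K(l)=\log(1+e^l)$. Write the cumulant generating function of a centered
$\mathrm{Bern}(u)$ variable as
\[
\psi(t)=\frac{t^2}2\,\mu_l(t),\qquad
\mu_l(t)=2\int_0^1(1-s)K''(l+st)\,ds .
\]
The function $\mu_l(t)$ is $1$-Lipschitz in each of $l$ and $t$. The
Kearns--Saul inequality~\cite{KS98,BK13} states that
$\mu_l(t)\le\tanh(l/2)/(2l)=g'(l)^2$ for all $t$. Equality holds at $t=-2l$.

Let $\logit u'=l+y$ with $y>0$. Uniformly in $\lambda>1$,
\[
\frac{D_\lambda(u'\|u)}{\lambda}
=\frac{\psi(\lambda y)-\lambda\psi(y)}{\lambda(\lambda-1)}
=\frac{y^2}2\Bigl(\mu_l(\lambda y)+
\frac{\mu_l(\lambda y)-\mu_l(y)}{\lambda-1}\Bigr)
=\frac{y^2}2\bigl(\mu_l(\lambda y)+O(y)\bigr).
\]
The reverse divergence gives the same expression with $\mu_l(-\lambda y)$. Hence
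$2\varrho(u,u')=y^2(g'(l)^2+O(y))$. Now take $u'=G(u)$, so that $y\to0$ as
$\rho\to0$ by~\eqref{eq:Gbounds}. Uniformly for $u$ in compact subsets of
$(0,1)$, we get
\[
g(\logit G(u))-g(\logit u)=(1+o(1))\sqrt{2\rho}.
\]

Fix $M$. For $u\in[\tau,1-\tau]$ and $|j|\le Mk$, the iterates $G^j(u)$ stay in
a compact subset of $(0,1)$ by group privacy. So
$g(\logit G^j(u))=g(\logit u)+j\sqrt{2\rho}+o(1)$. The function $g\circ\logit$
is the quantile function of $g(L)$. A Riemann sum, with~\eqref{eq:tails}
controlling the tails, now gives
\[
2\rho\,Q(s,u)\longrightarrow\tfrac12\,\E\bigl(g(L)-g(\logit u)\bigr)^2
\]
uniformly in $s\in[0,1]$ and $u\in[\tau,1-\tau]$. The right side is smallest at
$u=1/2$. This proves the limit.

Thus $\rho V(\rho)$ extends to a positive continuous function on $[0,\rho_0]$,
which gives the last two claims.
\end{proof}

\end{document}
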